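# A short proof of the convergence rate of the posterior distribution for Dirichlet process mixtures of normal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the data come from a location mixture of normal densities with compactly supported mixing distribution. Give the mixing distribution a Dirichlet process prior, and give the scale a prior density proportional to $\sigma^{(\ln n)^2}\mu(\sigma)$. Assume that $\mu$ is bounded away from zero near the true scale, and that the base measure has a density bounded away from zero on an interval carrying the true mixing distribution. We give a short proof that the posterior converges in the Hellinger distance at the rate $n^{-1/2}\ln n$, whatever the tails of the base measure. This rate was stated, in probability, by Scricciolo (2001); here it is obtained almost surely. One deterministic inequality for the marginal likelihood, applied twice, takes the place of entropy estimates, tests and Kullback-Leibler neighborhoods.

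## 1. Introduction

Write $\phi_\sigma$ for the centered normal density with standard deviation $\sigma$, and $\mathcal P$ for the set of probability measures on $\mathbb R$. To $F\in\mathcal P$ and $\sigma>0$ there corresponds the mixture

$$f_{F,\sigma}(x)=\int\phi_\sigma(x-\theta)\,\mathrm dF(\theta).$$

The observations $X_1,X_2,\ldots$ are independent, with law $P_0$ and density $f_0=f_{F_0,\sigma_0}$. We put $X^n=(X_1,\ldots,X_n)$, $f^n(x^n)=\prod_{i=1}^nf(x_i)$ and

$$L=\ln n,\qquad R(F,\sigma)=\frac{f^n_{F,\sigma}(X^n)}{f_0^n(X^n)}.$$

The Hellinger distance is normalized so that $\int\sqrt{fg}=1-\frac12d_H(f,g)^2$. The law of the Dirichlet process with finite base measure $\beta$ is denoted by $\mathcal D_\beta$.

Let $F\sim\mathcal D_\beta$ and, independently, let $\sigma$ have density proportional to $\sigma^{L^2}\mu(\sigma)$. How fast does the posterior concentrate at $f_0$? Scricciolo (2001) answers this in her Theorem 6.5, the result to which that paper leads. The rate is $L/\sqrt n$, provided that $F_0$ is carried by an interval $[-k_0,k_0]$ on which $\beta$ has a continuous positive density, and that $\mu$ is continuous and positive near $\sigma_0$. Nothing is assumed about the tails of $\beta$. Our purpose is to prove this theorem by elementary means.

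The original argument passes through the pseudo-posterior obtained by raising the likelihood to a power $\alpha_n\to1$. It uses an inequality, numbered (4.3) there, that fails for powers close to one. The general Theorems 4.2 and 5.1 of that paper rest on the same inequality and are false as stated; see Appendix B. Its Theorem 2.3, on a fixed power, is not affected.

The established route to rates of this kind is that of Ghosal and van der Vaart (2001). They bound the entropy of a sieve, estimate Dirichlet small-ball probabilities, convert Hellinger neighborhoods into Kullback-Leibler ones, and apply the theorem of Ghosal *et al.* (2000), which is based on tests. The scale is confined to a compact interval, and the rate depends on the tails of $\beta$: it is $L^{3/2}/\sqrt n$ for a normal base measure. Walker *et al.* (2007) give the rate $L/\sqrt n$ under a Gaussian-type tail condition. They replace tests by sums of square roots of prior masses over a covering, and retain the entropy and prior mass estimates. For the maximum likelihood estimator, Zhang (2009) avoids restrictions on $F$ by computing entropy only over the range of the data. Ma *et al.* (2024) simplify that proof, again through entropy.

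The present proof has one lemma. It says that, for *every* sample of range $O(\sqrt L)$, the marginal likelihood is at least $e^{-O(L^2)}$ times the likelihood of any mixture whose locations and scale lie in suitable intervals charged by the prior. Applied to the actual prior, it bounds the denominator of the posterior from below. Applied to an auxiliary prior with uniform base measure, it bounds the maximum of $R$ from above, and hence the numerator.

Several ingredients are borrowed.

- Discretization by Taylor expansion and moment matching is due to Ghosal and van der Vaart (2001).
- The inequality $\int R\le(\sup R)^{1/2}\int R^{1/2}$ was used to prove consistency by Walker and Hjort (2001).
- Bariletto and Walker (2026) prove consistency for normal mixtures, with no tail condition on the base measure, by discarding small scales and controlling the largest likelihood ratio over the remaining ones. Our treatment of the numerator has the same outline.
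- Ascolani (2026) bounds the marginal likelihood from below through stick-breaking variables, in probability and for finitely supported $F_0$.
- Comparing a Bayes mixture with the maximized likelihood, sequence by sequence, is standard in universal coding; see, e.g., Takeuchi and Barron (2024).

What is added here is a pathwise form of the prior mass estimate that is uniform enough to replace the entropy estimate as well.

Section 2 contains the lemma and Section 3 the theorem; together they form the complete proof. Section 4 comments on the argument. Appendix A treats three variants of the hypotheses, and Appendix B gives the counterexample mentioned above.

## 2. A lower bound on the marginal likelihood

Two classical facts are used.

*Carathéodory's theorem.* If $I$ is a compact interval, $\psi:I\to\mathbb R^d$ is continuous and $G$ is a probability measure on $I$, then $\int\psi\,\mathrm dG$ is a convex combination of at most $d+1$ values of $\psi$.

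*The stick-breaking construction* (Sethuraman, 1994). Let $\gamma$ have total mass $M$. If $V_j\sim\mathrm{Beta}(1,M)$ and $\theta_j\sim\gamma/M$, $j\ge1$, are all independent, then

$$F=\sum_{j\ge1}W_j\delta_{\theta_j},\qquad W_j=V_j\prod_{i<j}(1-V_i),\tag{2.1}$$

has law $\mathcal D_\gamma$.

**Lemma 2.1.** *Given $A,b,\eta,M>0$, there is a constant $C$ with the following property. Let $n\ge3$ and $a=A\sqrt L$. Let $I\subseteq[-a,a]$ and $J\subset[\eta,\infty)$ be compact intervals of length at least $1/n$. Let $\gamma$ be a measure of mass $M$ on $\mathbb R$ and $\nu$ a probability measure on $(0,\infty)$. Suppose that $\gamma/M$ on $I$, and $\nu$ on $J$, have densities at least $n^{-b}$. Then*

$$\int_{\mathcal P\times J}f^n_{F,\sigma}(x^n)\,\mathrm d\mathcal D_\gamma(F)\,\mathrm d\nu(\sigma)\ \ge\ e^{-CL^2}f^n_{G,s}(x^n)\tag{2.2}$$

*for every $x^n\in[-a,a]^n$, every probability measure $G$ on $I$ and every $s\in J$.*

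*Proof.* Put $r=1-1/n$. Implied constants depend only on $A,b,\eta,M$.

We first replace $G$ by a measure with $O(L)$ atoms. For $|x|\le a$ and $\theta\in I$, the quantity $u=(x-\theta)^2/(2s^2)$ is at most $2A^2L/\eta^2$. Let $k=\lceil(8A^2/\eta^2+1)L\rceil$ and $T(u)=\sum_{j<k}(-u)^j/j!$. By Taylor's formula and $(eu)^k/k!\le e^{3u}$,

$$|e^uT(u)-1|\le e^u\,\frac{u^k}{k!}\le e^{4u-k}\le\frac1n,$$

so that $re^{-u}\le T(u)\le r^{-1}e^{-u}$. Carathéodory's theorem provides a probability measure $\sum_{j=1}^Np_j\delta_{t_j}$ on $I$, with $N\le2k-1$ and all $p_j>0$, having the same first $2k-2$ moments as $G$. Since $T(u)$ is a polynomial of degree $2k-2$ in $\theta$, it has the same integral under the two measures. Hence

$$\sum_{j=1}^Np_j\phi_s(x-t_j)\ge r^2f_{G,s}(x),\qquad|x|\le a.\tag{2.3}$$

Next we ask the first $N$ terms of (2.1) to imitate these atoms. With $v_j=p_j/(p_j+\cdots+p_N)$, we have $p_j=v_j\prod_{i<j}(1-v_i)$. Take $\sigma\sim\nu$ independent of the variables in (2.1), and let $E$ be the event that, for all $j\le N$,

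$$V_j\in\Big[rv_j,\ rv_j+\frac1n\Big],\qquad\theta_j\in I,\ \ |\theta_j-t_j|\le\frac1n,\qquad\sigma\in J,\ \ |\sigma-s|\le\frac1n.$$

These are conditions on $2N+1=O(L)$ independent variables. Each condition on a $\theta_j$ or on $\sigma$ has probability at least $n^{-b-1}$. Each $V_j$ is confined to a subinterval of $[0,1]$ of length $1/n$. Under the density $M(1-v)^{M-1}$, such an interval has probability at least $\min\{n^{-M},M/n\}$. Thus $E$ has probability at least $e^{-O(L^2)}$.

On $E$, for $j\le N$, we have $V_j\ge rv_j$ and $1-V_j\ge r(1-v_j)$, whence $W_j\ge r^Np_j$. For $|x|\le a$, the gradient of $\ln\phi_\sigma(x-\theta)$ with respect to $(\theta,\sigma)$, namely

$$\Big(\frac{x-\theta}{\sigma^2},\ \frac{(x-\theta)^2}{\sigma^3}-\frac1\sigma\Big),$$

is $O(L)$ on $I\times J$. Therefore, on $E$ and for $|x|\le a$,

$$f_{F,\sigma}(x)\ge\sum_{j=1}^NW_j\phi_\sigma(x-\theta_j)\ge r^Ne^{-O(L/n)}\sum_{j=1}^Np_j\phi_s(x-t_j)\ge e^{-O(L/n)}f_{G,s}(x),$$

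where the last step uses (2.3) and $N=O(L)$. Multiplying over $x_1,\ldots,x_n$ and integrating over $E$ gives (2.2). □

## 3. Convergence rate of the posterior

**Theorem 3.1.** *Let $f_0=f_{F_0,\sigma_0}$ with $\sigma_0>0$, and assume that*

(i) *$F_0([-k_0,k_0])=1$ for some $k_0>0$, and on $[-k_0,k_0]$ the finite measure $\beta$ has a density bounded away from zero;*

(ii) *$\mu$ is a probability density on a bounded interval $(0,\sigma_2]$, and is bounded away from zero on a non-degenerate interval containing $\sigma_0$.*

*Let $\pi_n(\cdot\,|X^n)$ be the posterior for the prior $\mathcal D_\beta\times\mu_n$, where $\mu_n(\sigma)\propto\sigma^{(\ln n)^2}\mu(\sigma)$. Then there is a constant $K>0$ such that, $P_0^\infty$-almost surely, for all large $n$,*

$$\pi_n\Big(d_H(f_0,f_{F,\sigma})\ge K\frac{\ln n}{\sqrt n}\ \Big|\ X^n\Big)\le e^{-(\ln n)^2}.$$

*Proof.* Let $\pi=\mathcal D_\beta\times\mu$ and $B_n=\{(F,\sigma):d_H(f_0,f_{F,\sigma})\ge KL/\sqrt n\}$. Then

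$$\pi_n(B_n|X^n)=\frac{\int_{B_n}\sigma^{L^2}R\,\mathrm d\pi}{\int\sigma^{L^2}R\,\mathrm d\pi}.$$

Put $a=(k_0+3\sigma_0)\sqrt L$. The normal tail bound gives $P_0^n(\max_{i\le n}|X_i|>a)\le2n^{-7/2}$. By the Borel-Cantelli lemma, we may assume that $n$ is large and that $X^n\in[-a,a]^n$.

*The denominator.* Let $J_0\subset(0,\infty)$ be a non-degenerate compact interval containing $\sigma_0$ on which $\mu$ is bounded away from zero. Apply Lemma 2.1 to $\pi$, with $b=1$, $I=[-k_0,k_0]$, $J=J_0$ and $(G,s)=(F_0,\sigma_0)$. For a constant $C_0$, we get

$$\int\sigma^{L^2}R\,\mathrm d\pi\ge(\min J_0)^{L^2}e^{-CL^2}\ge e^{-C_0L^2}.\tag{3.1}$$

Fix $\sigma_1\in(0,\sigma_2)$ with $\sigma_1\le e^{-C_0-2}$.

*The largest likelihood ratio.* Let $\pi_n^*=\mathcal D_\gamma\times\nu$, where $\gamma$ and $\nu$ are the uniform probability measures on $I=[-a,a]$ and $J=[\sigma_1,\sigma_2]$. Given any $F\in\mathcal P$, move its mass outside $I$ to the nearest endpoint of $I$, and call the result $G$. The displaced mass comes closer to every observation, so $R(F,\sigma)\le R(G,\sigma)$. Lemma 2.1, now applied to $\pi_n^*$ with $b=M=1$, gives a constant $C_1$ such that

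$$R(F,\sigma)\le e^{C_1L^2}\int R\,\mathrm d\pi_n^*\qquad\text{for all }F\in\mathcal P,\ \sigma\in[\sigma_1,\sigma_2].\tag{3.2}$$

*The numerator.* By Tonelli's theorem, $\int R\,\mathrm d\pi$ and $\int R\,\mathrm d\pi_n^*$ have expectation one, while

$$\mathrm E_0\int_{B_n}\sqrt R\,\mathrm d\pi=\int_{B_n}\Big(1-\tfrac12d_H(f_0,f_{F,\sigma})^2\Big)^n\mathrm d\pi\le e^{-K^2L^2/2}.$$

By Markov's inequality and the Borel-Cantelli lemma, almost surely each of these three integrals is at most $n^2$ times its expectation for all large $n$. Split the numerator at $\sigma_1$. For $\sigma\ge\sigma_1$, write $R=\sqrt R\sqrt R$ and bound one factor by (3.2). This gives

$$\begin{aligned}\int_{B_n}\sigma^{L^2}R\,\mathrm d\pi&\le\sigma_1^{L^2}\int R\,\mathrm d\pi+\sigma_2^{L^2}\Big(e^{C_1L^2}\int R\,\mathrm d\pi_n^*\Big)^{1/2}\int_{B_n}\sqrt R\,\mathrm d\pi\\&\le n^2e^{-(C_0+2)L^2}+n^3\exp\Big\{\Big(\ln\sigma_2+\frac{C_1-K^2}2\Big)L^2\Big\}.\end{aligned}\tag{3.3}$$

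Neither $C_0$ nor $C_1$ depends on $K$, so we may take $K^2\ge2C_0+C_1+2\ln\sigma_2+4$. Dividing (3.3) by (3.1) yields $\pi_n(B_n|X^n)\le2n^3e^{-2L^2}$, which is at most $e^{-L^2}$ for large $n$. □

*Remark 1.* In Theorem 6.5 of Scricciolo (2001), the exponent of $\sigma$ is written as $(1-\alpha_n)n$ with $\alpha_n=1-(\ln n)^2/n$, so the prior is the one above. Her continuity and positivity assumptions imply the lower bounds in (i) and (ii). Theorem 3.1 therefore contains her statement, and strengthens convergence in probability to an almost sure bound.

The hypotheses can be varied at little cost. Part (b) below is the extension mentioned without proof after her Theorem 6.5. Part (c) concerns a fixed prior, as in Ghosal and van der Vaart (2001).

**Proposition 3.2.** *The conclusion of Theorem 3.1 remains true after any one of the following changes.*

(a) *In* (ii), *$\mu$ is allowed to be a density on $(0,\infty)$ with finite moments of all positive orders.*

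(b) *In place of* (i), *$F_0(|\theta|>t)\le c_1e^{-c_2t^2}$ for some $c_1,c_2>0$ and all $t>0$, and $\beta$ is a positive multiple of a non-degenerate normal distribution.*

(c) *The density $\mu$ in* (ii) *vanishes near zero, and $\mu_n$ is replaced by $\mu$.*

The proof is in Appendix A.

## 4. Discussion

The usual arguments make two separate estimates of order $L^2$, one for the prior mass near $f_0$ and one for the size of the model. Inequality (2.2) supplies both. If one prior imitates every mixture in a class at a cost $e^{-CL^2}$, then no member of the class can have a likelihood ratio much larger than $e^{CL^2}$, because the integrated likelihood ratio has mean one. The prior used for this purpose need not be the statistician's. This is why the tails of $\beta$ never enter.

The lemma itself is short because it asks only for a lower bound on $f_{F,\sigma}$, and only over the range of the data. All atoms after the $N$th can be dropped, and the first $N$ need not be separated. No integral of a log-likelihood ratio has to be estimated.

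The proof also isolates the role of the factor $\sigma^{L^2}$. It serves only to make the first term of (3.3) small, that is, to exclude the scales below a fixed $\sigma_1$. We make no claim that the power of $\ln n$ in the rate is optimal.

## Appendix A. Proof of Proposition 3.2

(a) We have $-\ln f_0(x)\le c(1+x^2)$ for some $c$. By the strong law of large numbers, there is $B>0$ such that, almost surely, $f_0^n(X^n)\ge e^{-Bn}$ for all large $n$. Put $S=e^{2B+2}$. Since $f_{F,\sigma}\le1/\sigma$, for $\sigma>S$ and $n\ge2L^2$ we then have

$$\sigma^{L^2}R\le\sigma^{L^2-n}e^{Bn}\le S^{-n/2}e^{Bn}=e^{-n}.$$

Repeat the proof of Theorem 3.1 with $S$ in place of $\sigma_2$. The scales above $S$ add at most $e^{C_0L^2-n}$ to the final bound $2n^3e^{-2L^2}$, and the sum is still eventually below $e^{-L^2}$.

(b) Both $F_0$ and $P_0$ have sub-Gaussian tails. Take $a=A\sqrt L$, with $A$ so large that $\tau_n=F_0(|\theta|>a)$ and $P_0(|X_1|>a)$ are $O(n^{-3})$. Then, almost surely, $X^n\in[-a,a]^n$ for all large $n$, and only (3.1) needs a new proof.

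A fixed normal density is at least $n^{-b}$ on $I=[-a,a]$ for a suitable constant $b$. Let $G$ be $F_0$ conditioned on $I$. Lemma 2.1 gives

$$\int\sigma^{L^2}R\,\mathrm d\pi\ge(\min J_0)^{L^2}e^{-CL^2}R(G,\sigma_0).$$

Since $(1-\tau_n)f_{G,\sigma_0}\le f_0$, the variable $Y_n=(1-\tau_n)^nR(G,\sigma_0)$ lies in $[0,1]$. Its mean is $(1-\tau_n)^n\ge1-n\tau_n$. Markov's inequality for $1-Y_n$ gives $P_0^n(Y_n<1/2)\le2n\tau_n$, which is summable. Thus, almost surely, $R(G,\sigma_0)\ge1/2$ for all large $n$, and (3.1) holds for a suitable $C_0$.

(c) Choose $\sigma_1>0$ so that $\mu$ is carried by $[\sigma_1,\sigma_2]$. In the proof of Theorem 3.1, omit the factor $\sigma^{L^2}$ and its bounds, together with the first term of (3.3). Then take $K^2\ge2C_0+C_1+4$. □

## Appendix B. Powers of the likelihood tending to one

For a prior $\pi$ on densities, write $R(f)=f^n(X^n)/f_0^n(X^n)$, and let $Q_n^\alpha$ be the probability measure proportional to $R^\alpha\,\mathrm d\pi$. Theorem 4.2 of Scricciolo (2001) asserts that $Q_n^{\alpha_n}$ is Hellinger consistent for every sequence $\alpha_n\to1$ in $(0,1)$, whenever $f_0$ is in the Kullback-Leibler support of $\pi$. Her Theorem 5.1 asserts the rate $t_n^{1/2}$ whenever $t_n\to0$, $nt_n\to\infty$ and $\pi(M_n)\gtrsim e^{-2nt_n}$. Here $M_n$ is the set of $f$ for which the $P_0$-mean and variance of $\ln(f_0/f)$ are both below $t_n$.

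Both proofs, and display (6.10) in the proof of her Theorem 6.5, use her inequality (4.3). It amounts to

$$1-\int f^\alpha g^{1-\alpha}\ge\Big(\alpha-\frac12\Big)\|f-g\|_1,\qquad\frac12<\alpha<1.$$

For distinct positive densities, the left side tends to zero as $\alpha\to1$ and the right side does not. The following variant of the counterexample of Barron *et al.* (1999) shows that the two general statements themselves fail. It is not used in Sections 2 and 3.

**Proposition B.1.** *Let $f_0$ be the uniform density on $[0,1)$, $\alpha_n=1-1/n$ and $t_n=n^{-1/2}$. There is a prior $\pi$ which has $f_0$ in its Kullback-Leibler support and satisfies $\pi(M_n)\ge e^{-2nt_n}$ for large $n$, but for which*

$$Q_n^{\alpha_n}\big(d_H(f_0,f)^2=2-\sqrt2\big)\to1\qquad P_0^\infty\text{-almost surely.}$$

*Proof.* For $k\ge2$, let $g_k$ equal $1+1/k$ on $[0,1/2)$ and $1-1/k$ on $[1/2,1)$. For $m\ge1$, divide $[0,1)$ into $m$ equal cells. Let $\mathcal H_m$ consist of the $2^m$ densities that, in each cell, equal $2$ on the left or the right half and $0$ on the other half. All of these are at squared Hellinger distance $2-\sqrt2$ from $f_0$. Let $\pi$ give mass $ce^{-k}$ to $g_k$ and spread mass $cm^{-2}$ uniformly over $\mathcal H_m$, where $c$ is the normalizing constant.

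The mean and variance of $\ln(f_0/g_k)$ are $O(k^{-2})$. This gives the support condition. Taking $k=\lceil n^{1/3}\rceil$ gives $\pi(M_n)\ge ce^{-k}\ge e^{-2\sqrt n}$ for large $n$.

For $m=n^4$, the observations fall into distinct cells with probability at least $1-n^{-2}$, and hence almost surely for all large $n$. A fraction $2^{-n}$ of $\mathcal H_m$ then has $R=2^n$. So $\mathcal H_m$ contributes at least $cn^{-8}2^{-n}2^{n\alpha_n}=cn^{-8}/2$ to $\int R^{\alpha_n}\mathrm d\pi$.

Now put $U_n=\sum_{k\ge2}e^{-k/2}R(g_k)^{1/2}$. Since $\int\sqrt{g_k}\le1-1/(8k^2)$ and $k/4+n/(8k^2)\ge n^{1/3}/8$,

$$\mathrm E_0U_n\le e^{-n^{1/3}/8}\sum_{k\ge2}e^{-k/4}.$$

Hence, almost surely, $U_n\le n^{-9}$ for all large $n$. Each term of $U_n$ is then at most one, and $1\le2\alpha_n\le2$, so

$$\sum_{k\ge2}ce^{-k}R(g_k)^{\alpha_n}\le c\sum_{k\ge2}\big(e^{-k/2}R(g_k)^{1/2}\big)^{2\alpha_n}\le cU_n\le cn^{-9}.$$

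The densities $g_k$ therefore eventually receive total $Q_n^{\alpha_n}$-mass at most $2/n$. □
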